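# A COLLINEARITY THRESHOLD FOR SEMI-VARYING COEFFICIENT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether collinearity can change the rate at which the constant coefficients of a semi-varying coefficient model are identified. The model has a fixed number $d$ of predictors, at most $p$ varying coefficients, and a $q$-dimensional index. The coefficients are Hölder of known order $s\le 1$, and the errors may be heteroscedastic. The conditional second moment matrix of the predictors has eigenvalues in a known interval $[a,b]$, but need not be smooth in the index. For $1\le p<d$, $s<q/4$, and a large enough moment bound, the smallest identifiable variation is of order $n^{-ks/\{4s+(k-1)q\}}$, where $k=2p$ if $b/a<3+2\sqrt2$ and $k=2p+1$ if $b/a>3+2\sqrt2$. The rate is attained without knowing $p$. There is no jump when $s\ge q/4$. The same threshold arises for a categorical index with more levels than observations.

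*Key words and phrases:* Condition number, irrepresentable condition, minimax rate, model selection, semi-varying coefficient model, U-statistic.

## 1. Introduction

The varying coefficient model (Hastie and Tibshirani (1993)) lets the effect of each predictor change with an index variable. Suppose that $(X_i,Y_i,Z_i)$, $1\le i\le n$, are independent copies of $(X,Y,Z)\in\mathbb R^d\times\mathbb R\times[0,1]^q$, and that

$$Y=X^\top\beta(Z)+e,\qquad E(e\mid X,Z)=0. \tag{1.1}$$

When some components of $\beta$ are constant, this is the semi-varying coefficient model of Zhang, Lee, and Song (2002). The selection problem is to recover the set of components that vary.

Fan, Zhang, and Zhang (2001) treated constancy by testing, Xia, Zhang, and Tong (2004) used cross-validation, and Klopp and Pensky (2015) obtained minimax estimation rates for a mixture of zero, constant and varying coefficients. Hu and Xia (2012) penalized the differences of each coefficient between neighbouring index values. They used adaptive LASSO weights, tuned by a BIC comparison of local residual sums of squares. Their conditions ask that $\Omega(z)=E(XX^\top\mid Z=z)$ be smooth and nonsingular, and put no other limit on collinearity.

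This agrees with experience in linear regression. The plain LASSO needs an irrepresentable condition (Zhao and Yu (2006)), but adaptive weights remove it (Zou (2006)). With a fixed number of predictors, a bounded condition number then affects only constants. It is natural to ask whether the same holds for identifying constant coefficients, once the smoothness of $\Omega$ is dropped and the fit must rely on neighbouring observations.

We show that it does not. Let the eigenvalues of $\Omega(z)$ lie in $[a,b]$, and put $\kappa=b/a$ and $\kappa_*=3+2\sqrt2$. Suppose that the coefficients are Hölder of order $s\le1$ and that at most $p$ of them vary. Define

$$k_p=\begin{cases}2p,&\kappa<\kappa_*\ \text{ or }\ p=d,\\ 2p+1,&\text{otherwise},\end{cases}\qquad \rho_{n,p}=\max\Big\{n^{-\frac{2s}{4s+q}},\ n^{-\frac{k_ps}{4s+(k_p-1)q}}\Big\}. \tag{1.2}$$

Under density and moment bounds, and for $\kappa\ne\kappa_*$, the minimax rate of identification is $\rho_{n,p}$. That is, the model can be recovered when every varying coefficient has standard deviation much larger than $\rho_{n,p}$, and it cannot be at a smaller order. The second term of (1.2) dominates when $s<q/4$. In that range, for every $p<d$, the exponent jumps at the same condition number.

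Our work differs from earlier results in three respects. First, the classical testing rate (Ingster (1993)) is the first term of (1.2), and the second term describes a regime in which it cannot be attained. Second, rough designs have been studied for the estimation of functionals; see Robins et al. (2008) and, recently, Aronow and Lopatto (2026), Dobriban et al. (2026), and Hou and Li (2026). Our problem is a choice among non-nested models, and we know of no earlier selection problem whose exponent changes at a finite condition number. Third, the threshold has appeared before as a limit of particular algorithms. The inequality $\kappa<\kappa_*$ is equivalent to $(b-a)/(b+a)<1/\sqrt2$, the sharp restricted isometry bound for $\ell_1$ recovery (Cai and Zhang (2014)). Here it limits every procedure.

Several tools are borrowed. Unbiased polynomial statistics in sparsely occupied cells, paired with moment-matching lower bounds, were used to test conditional independence by Canonne et al. (2018); see also Neykov, Balakrishnan, and Wasserman (2021). These are the closest works in method. Weighting by determinants to remove the bias of a matrix inverse is as in Dereziński and Mahoney (2019), and selection by pairwise tests is as in Birgé (2006). The main new steps are the separating polynomial (2.5) and the winding construction in Lemma A.3.

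Section 2 describes the selection rule, and Section 3 states its properties and the lower bound. Section 4 gives an example, Section 5 treats two extensions, and Section 6 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Cell statistics

Partition $[0,1]^q$ into $m$ equal cubes, called cells. When $s<q/4$ the best cells are so small that most are empty, and local least squares is not available. We therefore clear its denominators and estimate the resulting polynomials without bias.

Let $W=(1,XX^\top,XY)$. For a cell $I$, put

$$w_I=mE\{W1(Z\in I)\}=(\nu_I,\Gamma_I,g_I).$$

Let $H$ be a homogeneous polynomial of degree $l$ in $w=(\nu,\Gamma,g)$, and let $H^\circ$ be the symmetric multilinear form with $H^\circ(w,\ldots,w)=H(w)$. From a subsample of size $n'$ we compute

$$U[H]=\binom{n'}{l}^{-1}m^{l-1}\sum_{i_1<\cdots<i_l}H^\circ(W_{i_1},\ldots,W_{i_l})\,1(Z_{i_1},\ldots,Z_{i_l}\text{ share a cell}). \tag{2.1}$$

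Its expectation is $m^{-1}\sum_IH(w_I)$. For vectors and matrices of polynomials, $U$ acts entrywise.

Write $\bar\beta=\Gamma^{-1}g$. For $A\subset\{1,\ldots,d\}$, let $\Delta_A=\det\Gamma_{AA}$, with $\Delta_\emptyset=1$, and let $\Sigma_A=\Gamma_{A^cA^c}-\Gamma_{A^cA}\Gamma_{AA}^{-1}\Gamma_{AA^c}$. By Cramer's rule, the entries of

$$J_A=\Delta_A\Sigma_A,\qquad h_A=\Delta_A(g_{A^c}-\Gamma_{A^cA}\Gamma_{AA}^{-1}g_A)=J_A\bar\beta_{A^c}$$

are homogeneous polynomials of degree $|A|+1$. Let $L$ bound the coefficients. If $S$ is a candidate set of varying coefficients, we estimate its constants by

$$\hat\theta_S\in\arg\min_{\theta\in[-L,L]^{S^c}}\big\|U[h_S]-U[J_S]\theta\big\|. \tag{2.2}$$

### 2.2. Comparing two models

Consider sets $S\ne S'$, with constants $\theta\in[-L,L]^{S^c}$ and $\theta'\in[-L,L]^{S'^c}$. We use two polynomials. Each changes sign when the two models are exchanged.

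The first compares residual sums of squares. Let $R_S(\theta)=(\bar\beta_{S^c}-\theta)^\top\Sigma_S(\bar\beta_{S^c}-\theta)$, and put

$$H_1=\Delta_S\Delta_{S'}\{R_{S'}(\theta')-R_S(\theta)\}. \tag{2.3}$$

If $\theta$ is extended by zeros to $\mathbb R^d$, then

$$R_S(\theta)=g^\top\Gamma^{-1}g-2g^\top\theta+\theta^\top\Gamma\theta-(g-\Gamma\theta)_S^\top\Gamma_{SS}^{-1}(g-\Gamma\theta)_S. \tag{2.4}$$

The first term cancels in (2.3). Hence $H_1$ is a homogeneous polynomial of degree $|S|+|S'|+1$.

The second eliminates only the coefficients that vary in both models. Let

$$A=S\cap S',\quad B=S\setminus S',\quad B'=S'\setminus S,\quad V=(S\cup S')^c.$$

Define $\bar\theta\in\mathbb R^{A^c}$ to be $\theta'$ on $B$, $\theta$ on $B'$, and $(\theta+\theta')/2$ on $V$. With $D=(\theta_V-\theta'_V)/2$ and $F=h_A-J_A\bar\theta$, put

$$H_2=\|F_B\|^2-\|F_{B'}\|^2+(a+b)\,\nu\,\Delta_A\,D^\top F_V. \tag{2.5}$$

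This is homogeneous of degree $2|A|+2$.

We take $H=H_2$ if $\kappa<\kappa_*$, and $H=H_1$ otherwise. In either case the degree of $H$ is at most $k_\ell$, where $\ell=\max(|S|,|S'|)$.

### 2.3. Selection rule and tuning parameter

Split the sample into two halves. To compare $S$ with $S'$, use $m=\lfloor\rho_{n,\ell}^{-1/s}\rfloor^q$ cells. Compute $\hat\theta_S$ and $\hat\theta_{S'}$ from the first half. With these constants, compute $T(S,S')=U[H]$ from the second half.

For a tuning parameter $\lambda\ge1$, say that $S$ *beats* $S'$ if

$$T(S,S')>\lambda^{3/2}\rho_{n,\ell}^2. \tag{2.6}$$

The selected model $\hat S_\lambda$ is an unbeaten set of smallest size. It is arbitrary if every set is beaten. The rule uses $s,a,b$ and $L$, but not $p$.

## 3. Theoretical Properties

Conditions (C1)–(C4) are listed in the Appendix. They bound the density of $Z$ and the conditional moments through a constant $M$, place the spectrum of $\Omega(z)$ in $[a,b]$, and make the coefficients bounded and Hölder of order $s\le1$. Throughout, $c$ and $C$ are positive constants that depend only on $d,q,s,a,b,L,M$.

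Let $S(P)$ be the set of varying coefficients under the law $P$. For $1\le p\le d$, let $\mathcal P_p(\tau)$ consist of the laws satisfying (1.1) and (C1)–(C4) for which

$$|S(P)|\le p,\qquad \operatorname{Var}\{\beta_j(Z)\}\ge\tau^2\ \text{ for all }j\in S(P).$$

All the $w_I$ lie in the compact set $\mathcal W$ on which $M^{-1}\le\nu\le M$, the spectrum of $\Gamma$ is in $[a\nu,b\nu]$, and $\|g\|\le M^{3/2}$.

**Proposition 1** (Separation). *Let $w\in\mathcal W$, and put $r=\|\bar\beta_{S^c}-\theta\|$ and $r'=\|\bar\beta_{S'^c}-\theta'\|$. Then*

$$H(w)\ge c\,r'^2-C\,r^2,\qquad \|\nabla H(w)\|\le C(r+r') \tag{3.1}$$

*holds for $H=H_1$. If $\kappa<\kappa_*$, it also holds for $H=H_2$.*

**Theorem 1** (Uniform selection consistency). *For all $n\ge4d$, $\lambda\ge1$ and $1\le p\le d$,*

$$\sup_{P\in\mathcal P_p(\lambda\rho_{n,p})}P\{\hat S_\lambda\ne S(P)\}\le C/\lambda.$$

**Theorem 2** (Lower bound). *Suppose that $M\ge(1+5db)^2$, and that $\kappa\ne\kappa_*$ or $p=d$. If $0<\tau_n=o(\rho_{n,p})$, then*

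$$\liminf_{n\to\infty}\ \inf_{\hat S}\ \sup_{P\in\mathcal P_p(\tau_n)}P\{\hat S\ne S(P)\}\ge\frac12,$$

*where the infimum is over all selection rules.*

When $s<q/4$, the integer $k_p$ is the number of observations that must share a cell before the cell helps with the hardest comparison. Deciding whether a $p$th coefficient varies takes $2p$ observations, whatever the condition number. Deciding which of two candidates is the $p$th takes one more observation when $\kappa>\kappa_*$.

## 4. An Example

Take $d=2$ and $p=1$. The matrices

$$\Omega_-=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad \Omega_+=\begin{pmatrix}1&1\\1&3\end{pmatrix}$$

have eigenvalues $2\pm\sqrt2$, whose ratio is $\kappa_*$. They satisfy $\Omega_-(0,1)^\top=\Omega_+(1,0)^\top$. They also lie on the boundary of the irrepresentable condition for one active variable, $|\Omega_{jk}|<\Omega_{kk}$.

Let each cell receive one of the two designs at random. In one model, $\beta_2$ has a bump of random sign in the cells with design $\Omega_-$. In the other, $\beta_1$ has such a bump in the cells with design $\Omega_+$. Two observations in a cell carry information on whether there is a bump. With a suitable discrete design, they carry none on which design accompanies it, so a third is needed. Lemma A.3 extends this example to every $p$.

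Table 1 lists some rates, calculated from Theorems 1–3.

Table 1. Rates for $d=3$ (R: the rate $\rho_{n,p}$ for Lipschitz coefficients and $q=5$; N: the critical sample size for an index with $m$ categories).

| $p$ | R, $\kappa<\kappa_*$ | R, $\kappa>\kappa_*$ | N, $\kappa<\kappa_*$ | N, $\kappa>\kappa_*$ |
|---|---|---|---|---|
| 1 | $n^{-2/9}$ | $n^{-3/14}$ | $m^{1/2}$ | $m^{2/3}$ |
| 2 | $n^{-4/19}$ | $n^{-5/24}$ | $m^{3/4}$ | $m^{4/5}$ |
| 3 | $n^{-6/29}$ | $n^{-6/29}$ | $m^{5/6}$ | $m^{5/6}$ |

## 5. Some Extensions

The threshold does not require a continuous index. Let $Z$ take values in $\{1,\ldots,m\}$, with $M^{-1}\le mP(Z=z)\le M$ in place of (C1), and replace (C4) by $|\beta_j|\le L$. Use the categories as cells, and redefine

$$\rho_{n,p}=\max\big\{(m/n^2)^{1/4},\ (m^{k_p-1}/n^{k_p})^{1/4}\big\}. \tag{5.1}$$

**Theorem 3** (Categorical index). *In this setting Theorem 1 holds with the rate (5.1). Theorem 2 holds with the same rate, under its conditions on $M$ and $\kappa$, provided that $m\to\infty$ and $\tau_n\le\tau_0$ for a constant $\tau_0>0$.*

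In particular, for a fixed separation $\tau\le\tau_0$, uniformly consistent selection is possible if $n/m^{1-1/k_p}\to\infty$, and impossible if this ratio tends to zero.

If $\Omega$ is known, the jump disappears. Indeed $E\{\Omega(Z)^{-1}XY\mid Z\}=\beta(Z)$, so each coefficient is a regression function of its own. Theorem 1 with $d=1$ then attains the first term of (1.2), or of (5.1), for all $p$ and $\kappa$.

## 6. Conclusion

For rough coefficients and a design of unrestricted smoothness, collinearity changes the exponent of the identification rate, and it does so at condition number $3+2\sqrt2$. Above that value, comparing residual sums of squares is rate optimal. Below it, the lower-degree comparison (2.5) gives a faster rate.

Several cases remain open. At $\kappa=\kappa_*$ with $p<d$, our bounds only place the rate between those for $k=2p$ and $k=2p+1$. The least favourable laws have discrete predictors and heteroscedastic errors, so the rates may improve for homoscedastic errors or for special designs. We have not treated $s>1$ or uniform smoothness bounds on $\Omega$.

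## Appendix: Assumptions and Proofs

Fix $0<a<b$, $L>0$, $M\ge1$ and $0<s\le1$.

(C1) $Z$ has a density on $[0,1]^q$ with values in $[M^{-1},M]$.

(C2) The eigenvalues of $\Omega(z)$ lie in $[a,b]$ for all $z$.

(C3) $E(\|X\|^4+\|X\|^2Y^2\mid Z)\le M$.

(C4) $|\beta_j(z)|\le L$ and $|\beta_j(z)-\beta_j(z')|\le L\|z-z'\|^s$ for all $j,z,z'$.

Write $\bar a=(a+b)/2$ and $\delta=(b-a)/(b+a)$, so that $\kappa<\kappa_*$ if and only if $\delta^2<1/2$.

Fix $1\le\ell\le d$, let $\rho=\rho_{n,\ell}$, and use the corresponding partition. The exponent $js/\{4s+(j-1)q\}$ is monotone in $j$, and $m\le\rho^{-q/s}$. Therefore

$$m^{j-1}n^{-j}\le\rho^4\quad(2\le j\le k_\ell),\qquad n^{-1}\le\rho^2. \tag{A.1}$$

Let $\bar\beta_I=\Gamma_I^{-1}g_I$. For $z\in I$ we have $\Gamma_I\{\bar\beta_I-\beta(z)\}=mE[XX^\top\{\beta(Z)-\beta(z)\}1(Z\in I)]$. The cells have side at most $2\rho^{1/s}$, so

$$\|\bar\beta_I-\beta(z)\|\le C\rho\qquad(z\in I). \tag{A.2}$$

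**Lemma A.1.** *Let $H$ be homogeneous of degree $l\le k_\ell$, with coefficients bounded by $C$. If $U[H]$ is computed from half of the sample, then*

$$\operatorname{Var}U[H]\le C\rho^2\Big\{m^{-1}\sum_I\|\nabla H(w_I)\|^2+\rho^2\Big\}.$$

**Proof.** The conditional expectation of the kernel of (2.1), given $j$ observations, is

$$\chi_j=m^{j-1}\sum_I1(Z_1,\ldots,Z_j\in I)\,H^\circ(W_1,\ldots,W_j,w_I,\ldots,w_I).$$

By (C1) and (C3), $E\{\|W\|^21(Z\in I)\}\le C/m$. Hence $E\chi_j^2\le Cm^{j-1}$. On $\{Z_1\in I\}$ we have $\chi_1=l^{-1}\langle\nabla H(w_I),W_1\rangle$, so $E\chi_1^2\le Cm^{-1}\sum_I\|\nabla H(w_I)\|^2$. The variance formula of Hoeffding (1948) gives $\operatorname{Var}U[H]\le C\sum_{j=1}^ln^{-j}E\chi_j^2$. Now apply (A.1).

**Lemma A.2.** *Let $S=S(P)$, suppose that $|S|\le\ell$, and let $\theta_0$ be the vector of true constants. Then $E\|\hat\theta_S-\theta_0\|^2\le C\rho^2$.*

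**Proof.** There is nothing to prove if $S^c$ is empty. Otherwise, $J=EU[J_S]$ has smallest eigenvalue at least $c$. By (A.2),

$$\|EU[h_S]-J\theta_0\|=\Big\|m^{-1}\sum_IJ_S(w_I)(\bar\beta_{I,S^c}-\theta_0)\Big\|\le C\rho.$$

Since $\hat\theta_S$ minimizes (2.2) over a bounded set that contains $\theta_0$,

$$\|J(\hat\theta_S-\theta_0)\|\le2\|U[h_S]-U[J_S]\theta_0\|+C\|U[J_S]-J\|.$$

These polynomials have degree $|S|+1\le k_\ell$. By Lemma A.1, the right side has mean square at most $C(\rho^2+\rho^4)$. As $\hat\theta_S$ is bounded, the result follows.

**Lemma A.3.** *Let $k=2p$ with $1\le p\le d$, or let $k=2p+1$ with $1\le p<d$ and $\kappa>\kappa_*$. There exist $d_*\le d$, a vector $g_*\in\mathbb R^{d_*}$, symmetric matrices $G(t)=G_0+tG_1$ with spectrum in $[a,b]$ for $|t|\le t_*$, and points $t_1<\cdots<t_{k-1}$ in $[-t_*,t_*]$, with the following property. Put $u(t)=G(t)^{-1}g_*$. Let $S_0$ and $S_1$ be the unions of the supports of $u(t_l)$ over even and odd $l$, respectively. Then $S_0\ne S_1$ and $|S_0|,|S_1|\le p$.*

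**Proof.** By scaling we may take $\bar a=2$, so that $[a,b]=[2-2\delta,2+2\delta]$.

Both cases use one construction. Let $K(t)$ be a symmetric matrix of order $o\in\{1,2\}$, affine in $t$, with spectrum in $(a,b)$ for $|t|\le t_*$. Let $\psi(t)$ be an $\mathbb R^o$-valued polynomial of degree at most $p-1$. Choose distinct nonzero $c_1,\ldots,c_{p-1}$ so small that $\Lambda(t)=\operatorname{diag}(2+c_it)$ also has spectrum in $(a,b)$. By partial fractions, there are a vector $g_0$ and an $o\times(p-1)$ matrix $N$ such that

$$\psi(t)/\det\Lambda(t)=g_0-N\Lambda(t)^{-1}\mathbf 1.$$

For $\eta>0$, set

$$G(t)=\begin{pmatrix}K(t)&\eta N\\ \eta N^\top&\Lambda(t)\end{pmatrix},\qquad g_*=\begin{pmatrix}g_0\\ \eta^{-1}\mathbf 1\end{pmatrix}.$$

When $p=1$ the second block is absent. For small $\eta$, the spectrum of $G(t)$ lies in $[a,b]$. Block elimination shows that the first $o$ coordinates of $u(t)$ are

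$$\{K(t)-\eta^2N\Lambda(t)^{-1}N^\top\}^{-1}\psi(t)/\det\Lambda(t). \tag{A.3}$$

The matrix in braces is positive definite, and $d_*=o+p-1$.

*Case 1.* ($k=2p$) Take $o=1$, $K=2$, and $t_*=1$. Choose any $2p-1$ increasing points in $[-1,1]$, and let $\psi(t)=\prod_{i=1}^{p-1}(t-t_{2i})$. By (A.3), $u_1(t_l)=0$ exactly when $l$ is even. Thus $1\in S_1\setminus S_0$, and $d_*=p$.

*Case 2.* ($k=2p+1$) Since $2\delta>\sqrt2$, there is a $t_*>1$ with $(1+t_*^2)^{1/2}<2\delta$. Take $o=2$ and

$$K(t)=\begin{pmatrix}2-t&1\\1&2+t\end{pmatrix}.$$

Its eigenvalues $2\pm(1+t^2)^{1/2}$ lie in $(a,b)$, and $K(t)^{-1}(1,1)^\top$ is a positive multiple of $(1+t,1-t)^\top$. Identify $\mathbb R^2$ with $\mathbb C$, and for $\eta_1>0$ let

$$\psi(t)=(1+\mathrm i)(t+\mathrm i\eta_1)^{p-1}.$$

This never vanishes. It has the continuous argument $\pi/4+(p-1)\arg(t+\mathrm i\eta_1)$, where $\arg(t+\mathrm i\eta_1)\in(0,\pi)$.

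By (A.3), the vector $(u_1(t),u_2(t))$ has positive inner product with $\psi(t)$. It is therefore nonzero, and has a continuous argument $\vartheta(t)$ that differs from that of $\psi(t)$ by less than $\pi/2$. Letting $\eta\to0$ and then $\eta_1\to0$, we get

$$\vartheta(-t_*)\to(p-1)\pi+\arg(1-t_*,\,1+t_*)>(2p-1)\pi/2,\qquad \vartheta(t_*)\to\arg(1+t_*,\,1-t_*)<0,$$

with principal values on the right. Fix $\eta_1$ and $\eta$ for which $\vartheta(-t_*)>(2p-1)\pi/2$ and $\vartheta(t_*)<0$.

For $1\le l\le2p$, let $t_l$ be the first point at which $\vartheta=(2p-l)\pi/2$. These points increase with $l$. For odd $l$ we have $u_1(t_l)=0\ne u_2(t_l)$, and for even $l$ we have $u_2(t_l)=0\ne u_1(t_l)$. Since $d_*=p+1$, the lemma follows.

**Proof of Proposition 1.** The inverse of $\Sigma_A$ is a principal submatrix of $\Gamma^{-1}$, so the spectrum of $\Sigma_A$ lies in $[a\nu,b\nu]$. All the $\Delta_A$ are bounded above and away from zero on $\mathcal W$.

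For $H_1$, we have $R_S(\theta)\le Cr^2$ and $R_{S'}(\theta')\ge cr'^2$, which gives the first inequality. The functions $\bar\beta$, $\Sigma_S$ and $\Delta_S$ have bounded derivatives on $\mathcal W$, and $r,r'$ are bounded. Differentiating (2.3) gives the second inequality.

For $H_2$, put $x=\bar\beta_{A^c}-\bar\theta$. Then

$$r^2=\|x_{B'}\|^2+\|x_V-D\|^2,\qquad r'^2=\|x_B\|^2+\|x_V+D\|^2.$$

In particular $\|x\|^2+\|D\|^2\le r^2+r'^2$. Since $F=J_Ax$, the product rule gives $\|\nabla H_2\|\le C(\|F\|+\|D\|)\le C(r+r')$.

Next write $\Sigma_A=\bar a\nu(\mathrm{Id}+\Xi)$, where $\Xi$ has operator norm at most $\delta$. Then $H_2=(\bar a\nu\Delta_A)^2Q(x)$, with

$$Q(x)=\|y_B\|^2-\|y_{B'}\|^2+2D^\top y_V,\qquad y=x+\Xi x.$$

Let $x^0$ have blocks $(x_B,0,D)$ on $(B,B',V)$, so that $\|x-x^0\|=r$. Put $\zeta=\Xi x^0$. Substituting $\|\zeta_{B'}\|^2=\|\zeta\|^2-\|\zeta_B\|^2-\|\zeta_V\|^2$ and completing squares,

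$$\begin{aligned}Q(x^0)&=\tfrac12\|x_B\|^2+\tfrac12\|x_B+2\zeta_B\|^2+\|D\|^2+\|D+\zeta_V\|^2-\|\zeta\|^2\\&\ge(\tfrac12-\delta^2)\|x^0\|^2.\end{aligned}$$

Moreover, $|Q(x)-Q(x^0)|\le C(r\|x^0\|+r^2)$. When $\delta^2<1/2$, it follows that $Q(x)\ge c\|x^0\|^2-Cr^2$. Finally $r'\le2\|x^0\|+r$, and this yields (3.1).

**Proof of Theorem 1.** We may assume that $\lambda$ exceeds a large constant, since otherwise the bound is trivial. Let $S=S(P)$, and fix $S'\ne S$. Put $\ell=\max(|S|,|S'|)$ and $\rho=\rho_{n,\ell}$. Let $\mathcal R$ and $\mathcal R'$ be the averages over cells of $r^2$ and $r'^2$, evaluated at $w_I$, $\hat\theta_S$ and $\hat\theta_{S'}$.

By Lemma A.2, Markov's inequality and (A.2), we have $\mathcal R\le C\lambda\rho^2$ with probability at least $1-C/\lambda$. Condition on the first half of the sample. By Proposition 1 and Lemma A.1, $T(S,S')$ has mean at least $c\mathcal R'-C\mathcal R$ and variance at most $C\rho^2(\mathcal R+\mathcal R'+\rho^2)$. By Chebyshev's inequality, with overall probability at least $1-C/\lambda$,

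$$T(S,S')\ge c\mathcal R'-C\mathcal R-C\lambda^{1/2}\rho(\mathcal R+\mathcal R'+\rho^2)^{1/2}\ge\tfrac c2\mathcal R'-C\lambda\rho^2. \tag{A.4}$$

There are fewer than $2^d$ sets $S'$, so (A.4) holds for all of them with probability at least $1-C/\lambda$.

On this event, $T(S',S)=-T(S,S')\le C\lambda\rho^2<\lambda^{3/2}\rho^2$. Hence $S$ is unbeaten.

Now let $|S'|\le|S|$. There is a $j\in S\setminus S'$, and $\rho=\rho_{n,|S|}\le\rho_{n,p}$. Write $\theta'_j$ for the $j$th coordinate of $\hat\theta_{S'}$, regarded as fixed. By (C1) and (A.2),

$$\lambda^2\rho^2\le\operatorname{Var}\{\beta_j(Z)\}\le E\{\beta_j(Z)-\theta_j'\}^2\le C(\mathcal R'+\rho^2).$$

Thus (A.4) gives $T(S,S')\ge c\lambda^2\rho^2-C\lambda\rho^2>\lambda^{3/2}\rho^2$, and $S$ beats $S'$. Therefore $\hat S_\lambda=S$.

**Proof of Theorem 2.** Put $\rho=\rho_{n,p}$ and $k=k_p$, and use the corresponding partition. We construct two priors on laws for which $Z$ is uniform and $Y\in\{-1,1\}$ has conditional mean $X^\top\beta(Z)$.

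Let $\varphi$ be a nonzero smooth function with $|\varphi|\le1$ and compact support in the open unit cube. Let $\varphi_I$ be its copy on the cell $I$. Under each prior,

$$\beta(z)=\epsilon\sum_I\varphi_I(z)\xi_I,\qquad \epsilon=C_1\tau_n,$$

where the $\xi_I$ are independent, identically distributed, bounded and symmetric, with a law that does not depend on $n$.

The Hölder constant of $\beta$ is at most $C\epsilon m^{s/q}\le C\epsilon/\rho\to0$, so (C4) holds for large $n$. By the law of large numbers, $\epsilon^{-2}\operatorname{Var}\{\beta_j(Z)\}\to E\xi_{Ij}^2\int\varphi^2$ in probability. Hence, for a large enough constant $C_1$ and with probability tending to one, the varying set is $\{j:E\xi_{Ij}^2>0\}$ and each varying coefficient has standard deviation at least $\tau_n$.

It is thus enough to find two such priors, with different varying sets of size at most $p$, whose mixture laws for the sample merge in total variation. The two error probabilities of any rule then have sum at least $1-o(1)$.

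*Case 1.* ($s\ge q/4$) Let $X$ be independent of $Z$, with independent symmetric coordinates $\pm\bar a^{1/2}$. Compare $\xi_I=0$ with $\xi_I=(\sigma_I,0,\ldots,0)^\top$, where the $\sigma_I$ are random signs. With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$ divergence satisfies

$$1+\chi^2=E\Big(1+\frac{\bar a\epsilon^2\int\varphi^2}{m}\sum_I\sigma_I\sigma_I'\Big)^n\le\exp(Cn^2\epsilon^4/m).$$

Here $n^2/m\le C\rho^{-4}$, so $\chi^2\to0$.

*Case 2.* ($s<q/4$) Now $m\ge n$ for large $n$, and $n^km^{1-k}\le C\rho^{-4}$. Take the objects of Lemma A.3. Diagonalizing $G_0$ and $G_1$ simultaneously gives a basis $v_1,\ldots,v_{d_*}$ and numbers $\gamma_i$ such that

$$G(t)=\sum_{i=1}^{d_*}\pi_i(t)v_iv_i^\top,\qquad \pi_i(t)=\frac{1+\gamma_it}{4d_*}.$$

Since $G(t)$ is positive definite on $[-t_*,t_*]$, we have $0<\pi_i(t)<1/(2d_*)$ there. Also $\|v_i\|^2\le4d_*b$. Put $v_0=0$ and $\pi_0=1-\sum_{i\ge1}\pi_i$.

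Write $g_*=\sum_{i\ge1}\mu_iv_i$, and set $\mu_0=0$. The equation $G(t)u(t)=g_*$ says that

$$\pi_i(t)\,v_i^\top u(t)=\mu_i\qquad\text{for all } i \text{ and } t. \tag{A.5}$$

Let $\omega_l$, $1\le l\le k-1$, be probabilities proportional to $\prod_{l'\ne l}|t_l-t_{l'}|^{-1}$. By the formula for divided differences,

$$\sum_l(-1)^l\omega_l\,\phi(t_l)=0\quad\text{for every polynomial }\phi\text{ of degree at most }k-3. \tag{A.6}$$

Independently for each cell $I$, draw an index $l$ from $(\omega_l)$ and a random sign $\sigma$. Given $Z\in I$, the first $d_*$ coordinates of $X$ equal $v_i$ with probability $\pi_i(t_l)$. The remaining coordinates are independent symmetric variables $\pm\bar a^{1/2}$. Then $\Omega(z)=\operatorname{diag}\{G(t_l),\bar a\,\mathrm{Id}\}$ and $\|X\|^2\le5db$, so (C1)–(C3) hold.

Under prior $\iota\in\{0,1\}$, let $\xi_I$ be $\sigma u(t_l)$, extended by zeros, if $l\equiv\iota\pmod2$. Otherwise let $\xi_I=0$. The varying sets are the $S_0$ and $S_1$ of Lemma A.3. The design has the same law under both priors.

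Condition on $Z_1,\ldots,Z_n$. The cells are then independent, and the last $d-d_*$ coordinates of $X$ are ancillary. Suppose that a cell contains $N$ points $z_1,\ldots,z_N$. By (A.5), when its bump is present, the levels $i_1,\ldots,i_N$ and responses $y_1,\ldots,y_N$ have probability

$$2^{-N}\prod_{j=1}^N\{\pi_{i_j}(t_l)+\sigma\epsilon\,y_j\varphi_I(z_j)\mu_{i_j}\}.$$

When the bump is absent, the same formula holds with $\epsilon=0$. After averaging over $\sigma$ and $l$, the probabilities under the two priors differ by

$$2^{-N}\sum_{\mathcal J}\epsilon^{|\mathcal J|}\prod_{j\in\mathcal J}y_j\varphi_I(z_j)\mu_{i_j}\sum_l(-1)^l\omega_l\prod_{j\notin\mathcal J}\pi_{i_j}(t_l), \tag{A.7}$$

where $\mathcal J$ runs over the subsets of $\{1,\ldots,N\}$ of even size at least two.

The last product is a polynomial in $t_l$ of degree at most $N-2$. By (A.6), the difference (A.7) therefore vanishes when $N<k$. For any $N$ it is at most $C^N\epsilon^2$ in absolute value. For small $\epsilon$, each of the $(2d_*+2)^N$ outcomes has probability at least $c^N$. The squared Hellinger distance in the cell is thus at most $C_2^N\epsilon^41(N\ge k)$, for a constant $C_2\ge1$.

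Squared Hellinger distance is subadditive over independent cells, and $N$ is binomial with parameters $n$ and $1/m$. Since $n\le m$, the squared distance between the two mixtures is at most

$$m\epsilon^4E\Big\{\binom NkC_2^N\Big\}=m\epsilon^4\binom nk\Big(\frac{C_2}m\Big)^k\Big(1+\frac{C_2-1}m\Big)^{n-k}\le C\epsilon^4n^km^{1-k}\le C(\epsilon/\rho)^4.$$

This tends to zero, and the theorem follows. The construction with $k=2p$ is available for every $\kappa>1$, which gives the lower bound at $\kappa=\kappa_*$ mentioned in Section 6.

**Remark 1.** Smoothness without a uniform bound does not help. In Case 2, the piecewise constant function $z\mapsto t_l$ can be made infinitely differentiable by changing it near the cell boundaries, on a set of measure $o(1/n)$ where $\beta=0$. The sample laws change by $o(1)$ in total variation. Theorem 2 therefore holds even if $\Omega$ and $\beta$ are required to be infinitely differentiable.

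**Proof of Theorem 3.** The sequence $m^{j-1}n^{-j}$ is monotone in $j$, so (A.1) holds with the rate (5.1). The left side of (A.2) is zero. The proofs of Lemmas A.1 and A.2 and of Theorem 1 use the rate and the partition only through these two displays, the monotonicity of $\rho_{n,p}$ in $p$, and the bounds on the cell probabilities. They therefore apply unchanged.

For the lower bound, take $Z$ uniform on the categories and $\varphi\equiv1$. Choose $\tau_0$ so that $\epsilon\le C_1\tau_0$ gives $|\beta_j|\le L$ and $|X^\top\beta|\le1/2$. The law of large numbers applies because $m\to\infty$ and the $\xi_I$ are symmetric. Use Case 1 of the preceding proof when $m<n$, and Case 2 when $m\ge n$. In both cases the squared Hellinger distance is $O\{(\epsilon/\rho)^4\}=o(1)$.
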